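\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb{R}}

\newenvironment{proof}
  {\begin{trivlist}\item[{\bf Proof.}]}{{\hfill $\square$}\end{trivlist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{\LARGE\bf A short proof of the variational principle for saddle points
in completely regular topological spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kamburova, Marinov and Zlateva derived a variational principle for saddle
points from principles for supinf and infsup problems. We prove it directly
from the definition of complete regularity. The same argument gives the
smallest possible norms of the perturbations.
\end{abstract}

\section{Introduction}

A variational principle asserts that an optimization problem acquires a
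solution once a suitable small function is added to its objective. The model
result, for complete metric spaces, is due to Ekeland~\cite{Ekeland}. In 1982
McLinden~\cite{McLinden} drew consequences from it for minimax problems.

\smallskip

In a completely regular topological space the natural perturbations are the
bounded continuous functions. Kenderov and Revalski treated minimization in
this setting in 2010~\cite{KR2010}, and supinf problems in
2017~\cite{KR2017}; for constrained and generic versions see
\cite{GKR2019,GKR2026}. In 2023 Kamburova, Marinov and Zlateva
\cite[Theorem~3.3]{KMZ} showed that a pair of almost optimal strategies becomes
a saddle point after an additively separable perturbation of controlled norm.
Their proof, the only one known to us, applies the supinf principle
of~\cite{KR2017} and its infsup counterpart, and then combines the four
resulting perturbations.

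\smallskip

We prove their theorem in full (Theorem~\ref{saddle}) without quoting any
variational principle. Whether $(x_0,y_0)$ is a saddle point of $f$ depends
only on the two sections $f(\cdot,y_0)$ and $f(x_0,\cdot)$, so it is enough to
build one continuous majorant for each variable. The majorant is a series of
separating functions, and a binary expansion shows that it works
(Lemma~\ref{majorant}). This lemma is a form of the principle
of~\cite{KR2010}, and we include its complete proof. The last section, which
the main proof does not use, determines the least norms of the perturbations
(Theorem~\ref{sharp}).

\section{Majorants in completely regular topological spaces}

Complete regularity of a Hausdorff space $Z$ means that, whenever $A\subset Z$
is closed and $z_0\in Z\setminus A$, some continuous function $Z\to[0,1]$
vanishes at $z_0$ and equals $1$ on $A$. A function
$\varphi:Z\to[-\infty,+\infty]$ is upper semicontinuous if
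$\{z:\varphi(z)\ge t\}$ is closed for each $t\in\R$, and lower semicontinuous
if $-\varphi$ is upper semicontinuous. We write $\|\cdot\|_\infty$ for the
supremum norm and $\R_+$ for $[0,+\infty)$.

\begin{lem}\label{majorant}
Let $Z$ be completely regular, $z_0\in Z$ and $0<M<+\infty$. If
$\varphi:Z\to[-\infty,M]$ is upper semicontinuous and $\varphi(z_0)=0$, then
there is a continuous $h:Z\to[0,M]$ with $h(z_0)=0$ and $h\ge\varphi$.
\end{lem}

\begin{proof}
For $n\ge1$ the set $A_n:=\{z:\varphi(z)\ge 2^{-n}M\}$ is closed and misses
$z_0$. Take a continuous $h_n:Z\to[0,1]$ with $h_n(z_0)=0$ and $h_n=1$ on
$A_n$, and put
\[
h:=\sum_{n=1}^\infty 2^{-n}M\,h_n .
\]
The series converges uniformly, so $h$ is continuous. Also $0\le h\le M$ and
$h(z_0)=0$.

It remains to check $h(z)\ge\varphi(z)$ when $\varphi(z)>0$. A binary expansion
of $\varphi(z)/M\in(0,1]$ gives $\varphi(z)=\sum_{n\in N}2^{-n}M$ for some
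$N\subset\{1,2,\dots\}$. No term exceeds the sum, so $z\in A_n$ for every
$n\in N$. Hence $h(z)\ge\sum_{n\in N}2^{-n}M=\varphi(z)$.
\end{proof}

\begin{rem}\rm
The lemma says that $-\varphi+h$ attains its minimum at $z_0$. In that form it
is the principle of Kenderov and Revalski~\cite{KR2010}, as stated in
\cite[Theorem~2.1]{KMZ}. Summing separating functions with geometric weights
is a classical device going back to Urysohn~\cite{Urysohn}. It is used, with a
local base in place of level sets, in the proof of \cite[Theorem~4.3]{KMZ},
which follows \cite[Proposition~2.10]{KR2017}. We have not consulted the
original proof in~\cite{KR2010}, which may well use the same series, and we
claim neither the statement nor the series as new.
\end{rem}

\section{Variational principle for saddle points}

We keep the notation of~\cite{KMZ}. For $f:X\times Y\to[-\infty,+\infty]$ put
\[
v_f(x):=\inf_{y\in Y}f(x,y),\qquad w_f(y):=\sup_{x\in X}f(x,y),
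\]
\[
V_f:=\sup_{x\in X}v_f(x),\qquad W_f:=\inf_{y\in Y}w_f(y).
\]
The function $f$ has a saddle point at $(x_0,y_0)$ when
\[
f(x,y_0)\le f(x_0,y_0)\le f(x_0,y)\qquad\text{for all } x\in X,\ y\in Y.
\]
The hypotheses of~\cite{KMZ} are these:
\begin{itemize}
\item[(A1)] each section $f(\cdot,y)$, $y\in Y$, is upper semicontinuous;
\item[(A2)] $v_f$ is bounded above and takes at least one finite value;
\item[(A3)] each section $f(x,\cdot)$, $x\in X$, is lower semicontinuous;
\item[(A4)] $w_f$ is bounded below and takes at least one finite value.
\end{itemize}
Conditions (A2) and (A4) say exactly that $V_f$ and $W_f$ are finite. The gap
$\Delta_f:=W_f-V_f$ is nonnegative, because $v_f(x)\le f(x,y)\le w_f(y)$ for
all $x$ and $y$.

We can now state and prove the theorem of Kamburova, Marinov and Zlateva.

\begin{theo}[{\cite[Theorem~3.3]{KMZ}}]\label{saddle}
Suppose that $X$ and $Y$ are completely regular and that
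$f:X\times Y\to[-\infty,+\infty]$ satisfies {\rm (A1)--(A4)}. Take
$\varepsilon',\varepsilon''>0$ and $(x_0,y_0)\in X\times Y$ with
\[
v_f(x_0)>V_f-\varepsilon',\qquad w_f(y_0)<W_f+\varepsilon''.
\]
Then $(x_0,y_0)$ is a saddle point of $f(x,y)-k(x)+r(y)$ for some bounded
continuous $k:X\to\R_+$ and $r:Y\to\R_+$ with $k(x_0)=r(y_0)=0$ and
\[
\|k\|_\infty<2\varepsilon'+\varepsilon''+\Delta_f,\qquad
\|r\|_\infty<\varepsilon'+2\varepsilon''+\Delta_f .
\]
\end{theo}

\begin{proof}
Put $c:=f(x_0,y_0)$ and $M:=\varepsilon'+\varepsilon''+\Delta_f>0$. By
hypothesis,
\[
f(x,y_0)<W_f+\varepsilon''\quad\text{and}\quad f(x_0,y)>V_f-\varepsilon'
\qquad\text{for all } x\in X,\ y\in Y.
\]
Both bounds apply to $c$, and they differ by $M$. So $c$ is finite, and the
functions $f(\cdot,y_0)-c$ and $c-f(x_0,\cdot)$ do not exceed $M$. They vanish
at $x_0$ and $y_0$, respectively, and are upper semicontinuous by (A1) and
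(A3). Lemma~\ref{majorant} gives them continuous majorants $k:X\to[0,M]$ and
$r:Y\to[0,M]$ with $k(x_0)=r(y_0)=0$. Thus
\begin{equation}\label{ineq}
f(x,y_0)-k(x)\le c\le f(x_0,y)+r(y)\qquad\text{for all } x\in X,\ y\in Y.
\end{equation}
As $k(x_0)=r(y_0)=0$, these are the saddle point inequalities for $f-k+r$.
Finally, $M$ is strictly smaller than both bounds in the statement.
\end{proof}

\begin{rem}\rm
The estimate of the two sections by $M$ also opens the proof in~\cite{KMZ}.
That proof goes on to solve a perturbed supinf problem and a perturbed infsup
problem, and obtains $k=h+q$ and $r=p+g$ in its notation. The argument above
needs neither problem, nor the semicontinuity of $v_f$ and $w_f$. The summands
$q$ and $g$ disappear, and with them the extra $\varepsilon'$ and
$\varepsilon''$ in the bounds.
\end{rem}

\section{Optimality of the perturbations}

Fix $(x_0,y_0)\in X\times Y$. Call a pair of bounded continuous functions
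$k:X\to\R_+$, $r:Y\to\R_+$ \emph{admissible} if $k(x_0)=r(y_0)=0$ and $f-k+r$
has a saddle point at $(x_0,y_0)$. Choosing $M$ separately for the two
sections gives an exact result under weaker hypotheses.

\begin{theo}\label{sharp}
Let $X$ and $Y$ be completely regular and $f:X\times Y\to[-\infty,+\infty]$.
Suppose that $f(\cdot,y_0)$ is upper semicontinuous, $f(x_0,\cdot)$ is lower
semicontinuous, and $v_f(x_0)$ and $w_f(y_0)$ are finite. Then every admissible
pair satisfies
\[
\|k\|_\infty\ge w_f(y_0)-f(x_0,y_0),\qquad
\|r\|_\infty\ge f(x_0,y_0)-v_f(x_0),
\]
and some admissible pair gives equality in both.
\end{theo}

\begin{proof}
The number $c:=f(x_0,y_0)$ lies between $v_f(x_0)$ and $w_f(y_0)$, so it is
finite. The saddle point inequalities \eqref{ineq} say that
$k\ge f(\cdot,y_0)-c$ and $r\ge c-f(x_0,\cdot)$. The right-hand sides have
suprema $a:=w_f(y_0)-c\ge0$ and $b:=c-v_f(x_0)\ge0$, which proves the lower
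bounds. For equality, apply Lemma~\ref{majorant} to these two functions with
$M=a$ and $M=b$, respectively, taking $k=0$ if $a=0$ and $r=0$ if $b=0$.
\end{proof}

In particular, the perturbations in Theorem~\ref{saddle} can be chosen with
\[
\|k\|_\infty+\|r\|_\infty=w_f(y_0)-v_f(x_0)
<\varepsilon'+\varepsilon''+\Delta_f .
\]

\begin{rem}\rm
Any proof of Theorem~\ref{saddle} also proves Lemma~\ref{majorant}. Indeed,
take $X=Z$, $x_0=z_0$, $Y=\{y_0\}$, $f(\cdot,y_0)=\varphi$ and
$\varepsilon'=\varepsilon''=M+1$, and put $h:=\min\{k,M\}$. Moreover, the
series cannot be replaced by a finite linear combination of arbitrarily chosen
separating functions. On $Z=[0,1]$ these may all be Lipschitz, while no
Lipschitz function vanishing at $0$ majorizes $\varphi(z)=\sqrt z$.
\end{rem}

\end{document}
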